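\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{cov}}

\title{Auxiliary information and subsamples:\\
an elementary proof of the informed Donsker theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The informed empirical measure $\PP_n^I$ reweights a sample so as to match finitely many known expectations. Arradi-Alaoui proved that $\sqrt n(\PP_n^I-P)$ converges to a Gaussian process of reduced variance on every Donsker class with a square integrable envelope. We give an elementary proof of this theorem, which needs no envelope. It rests on one observation: if a function has a large empirical variance, then at least one subsample in twelve has a large empirical process. This follows from a fourth moment computation, and it replaces the preservation theorem for Glivenko-Cantelli classes used in the original proof. As an application, the two Kullback-Leibler projections of the empirical measure have the same limit on every Donsker class.
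\end{abstract}

\textit{Keywords:} auxiliary information, empirical processes, Donsker classes, subsampling, Paley-Zygmund inequality, variance reduction.

\textit{AMS Subject Classification:} 60F17; 62G20; 62G30.

\section{Introduction}

A statistician holds auxiliary information when some features of the distribution $P$ are known without looking at the sample. A typical case is a survey in which a few population means are available from a census. The usual way to exploit such knowledge is to change the weights of the observations until the known means are reproduced. This is the principle of calibration \cite{DS}, of minimum discriminant information \cite{Hab} and of empirical likelihood under constraints \cite{QL}. The smallest change in the Euclidean sense is explicit. It gives the regression estimator of survey theory and the least squares control variate estimator \cite{PS}, and it is called the informed empirical measure $\PP_n^I$ in \cite{AA}.

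We are interested in the behaviour of $\PP_n^I f$ uniformly over a class $\F$ of functions $f$. Uniform limit theorems for reweighted samples are proved in \cite{Zhang} for the distribution function with empirical likelihood weights, in \cite{AB} for the raking-ratio method under entropy conditions, and in \cite{HW} for calibrated sampling designs. The main limit theorem of Arradi-Alaoui \cite[Theorem 27]{AA} treats $\PP_n^I$ on an arbitrary Donsker class with a square integrable envelope. The difficulty is that $\PP_n^I f$ involves the empirical covariances of $f$ with the auxiliary functions $g_j$, which must be controlled for all $f$ at once. In \cite{AA} the classes $g_j\F$ are shown to be Glivenko-Cantelli by means of the preservation theorem of \cite{VW00}, which in turn relies on the random entropy characterization of Gin\'e and Zinn \cite{GZ}. We know two other standard routes. One combines truncation, symmetrization, the contraction principle and desymmetrization, and uses the envelope. The other polarizes the result that the squares of a Donsker class with bounded means form a Glivenko-Cantelli class in probability \cite[Lemma 2.10.14]{VW}. This second route can also dispense with the envelope, but it leaves the whole difficulty inside the quoted lemma.

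Our contribution is a proof which needs no uniform law of large numbers. By the Cauchy-Schwarz inequality, it is enough to bound the empirical variances of the small increments of $\F$. We bound them by counting subsamples, since each subsample is itself an i.i.d.\ sample to which the Donsker hypothesis applies. No entropy, truncation, contraction or moment of a supremum is involved. From empirical process theory we use only the description of weak convergence by finite-dimensional convergence and asymptotic equicontinuity.

The ingredients are classical. The fourth moment argument is that of Paley and Zygmund, see \cite{Kahane}. Its use to bound the variances of a Rademacher process by a quantile of its supremum is standard, see \cite[Chapter 4]{LT}, and random signs are a basic tool of \cite{GZ}. Reading a variance from half-samples is an old device of survey analysis \cite{McC}. The link between reweighting and empirical variance is central to generalized empirical likelihood \cite{DGN}. We claim only the short proof obtained by combining these ideas.

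Section \ref{sec:framework} fixes the notation. Section \ref{sec:subsamples} proves the subsample inequality and Section \ref{sec:asymptotic} deduces the limit theorems. Section \ref{sec:projections}, which is not needed for these theorems, applies the same inequality to the Kullback-Leibler projections.

\section{Framework}\label{sec:framework}

The observations $X_1,X_2,\dots$ are i.i.d.\ with law $P$ on a measurable space $(\mathcal X,\mathcal A)$. As in \cite{VW}, they are the coordinates of a product space, $\PP^*$ is the outer probability, and weak convergence $\Rightarrow$ is defined through outer expectations. We write
\[
\PP_n=\frac1n\sum_{i=1}^n\delta_{X_i},\qquad \alpha_n=\sqrt n(\PP_n-P),\qquad \|z\|_{\F}=\sup_{f\in\F}|z(f)|,
\]
and $\Var_n$, $\cov_n$ stand for the variance and covariance under $\PP_n$.

The auxiliary information is the value of $Pg$, where $g=(g_1,\dots,g_m)^T$ is square integrable. After centering, $Pg=0$. Throughout, $\Sigma=\Var_Pg$ is invertible. The matrix $\Sigma_n=\Var_ng$ tends to $\Sigma$ almost surely, so almost surely it is singular for only finitely many $n$. For those $n$ we put $\Sigma_n^{-1}=0$.

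\begin{definition}[{\cite[Definition 19]{AA}}]
The informed empirical measure and the informed empirical process are
\[
\PP_n^I=\frac1n\sum_{i=1}^n(1+w_i)\delta_{X_i},\qquad \alpha_n^I=\sqrt n(\PP_n^I-P),\qquad\text{where } w_i=-(g(X_i)-\PP_ng)^T\Sigma_n^{-1}\PP_ng .
\]
\end{definition}

Equivalently,
\begin{equation}\label{eq:formula}
\alpha_n^I(f)=\alpha_n(f)-\cov_n(g,f)^T\Sigma_n^{-1}\alpha_n(g).
\end{equation}
Put $T_n=(\alpha_n(g)^T\Sigma_n^{-1}\alpha_n(g))^{1/2}$. The sequence $(T_n)$ is tight by the central limit theorem. Since $\sum_iw_i=0$ and $\sum_iw_i^2=T_n^2$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:cs}
|\alpha_n^I(f)-\alpha_n(f)|=\Big|\frac1{\sqrt n}\sum_{i=1}^nw_i\,(f(X_i)-\PP_nf)\Big|\le T_n\sqrt{\Var_nf}.
\end{equation}

The $P$-Brownian bridge $G$ is the centered Gaussian process on $L^2(P)$ with covariance $\cov_P$, and $\rho(f,f')=\sqrt{\Var_P(f-f')}$ is its semimetric. A class $\F\subset L^2(P)$ is $P$-Donsker if $\sup_{f\in\F}|f(x)-Pf|<\infty$ for each $x$ and $\alpha_n$ converges weakly in $\ell^\infty(\F)$ to a tight version of $G$. Tightness of $G$ means that $(\F,\rho)$ is totally bounded and that the paths are almost surely uniformly continuous on it \cite[Example 1.5.10]{VW}. We use such a version, extended by continuity to the closure of $\F$. Its paths are then continuous on $\F\cup\{g_1,\dots,g_m\}$, because any $g_j$ outside that closure is an isolated point.

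\section{Empirical variances and subsamples}\label{sec:subsamples}

The next inequality is the heart of the proof. It says that the empirical variances are uniformly small on any class where the empirical process is uniformly small.

\begin{proposition}\label{prop:key}
For every class $\HH\subset L^2(P)$ and every $\eta>0$,
\[
\limsup_n\PP^*\Big(\sup_{h\in\HH}\Var_nh>8\eta^2\Big)\le12\,\limsup_n\PP^*\big(\|\alpha_n\|_{\HH}>\eta\big).
\]
\end{proposition}

\begin{proof}
We start with a fact about real numbers, which is a case of the Paley-Zygmund inequality.

\begin{lemma}\label{lem:count}
If $a_1^2+\dots+a_n^2>8\eta^2$, then $|\sum_{i\in S}a_i|>\eta$ for at least $2^n/12$ subsets $S$ of $\{1,\dots,n\}$.
\end{lemma}

\begin{proof}
Draw $S$ uniformly and let $Y=\sum_{i\in S}a_i$. Then $2Y=c+R$, where $c=\sum_ia_i$ and $R=\sum_i\epsilon_ia_i$ with independent uniform signs $\epsilon_i$. The variable $R$ is symmetric and, with $s=\sum_ia_i^2$, it satisfies $\E R^2=s$ and $\E R^4=3s^2-2\sum_ia_i^4$. Hence
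\[
\sigma^2:=\E Y^2=\frac{c^2+s}4>2\eta^2,\qquad \E Y^4\le\frac{c^4+6c^2s+3s^2}{16}\le3\sigma^4 .
\]
Let $p$ be the probability that $|Y|>\eta$. By the Cauchy-Schwarz inequality,
\[
\sigma^2/2\le\sigma^2-\eta^2\le\E\big(Y^21_{|Y|>\eta}\big)\le\sigma^2\sqrt{3p},
\]
so $p\ge1/12$.
\end{proof}

Let $u_k=\PP^*(\|\alpha_k\|_{\HH}>\eta)$ for $k\ge1$, and $u_0=0$. For a fixed $S\subset\{1,\dots,n\}$, the family $(X_i)_{i\in S}$ is an i.i.d.\ sample of size $|S|$. The set
\[
\Big\{\sup_{h\in\HH}\Big|\sum_{i\in S}(h(X_i)-Ph)\Big|>\eta\sqrt{|S|}\Big\}
\]
is therefore contained in a measurable event $A_S$ of probability $u_{|S|}$.

Consider an outcome for which $\Var_nh>8\eta^2$ for some $h\in\HH$. The numbers $a_i=(h(X_i)-Ph)/\sqrt n$ satisfy $\sum_ia_i^2\ge\Var_nh>8\eta^2$. By Lemma \ref{lem:count}, and since $|S|\le n$, this outcome belongs to at least $2^n/12$ of the events $A_S$. Markov's inequality for $\sum_S1_{A_S}$ now yields
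\[
\PP^*\Big(\sup_{h\in\HH}\Var_nh>8\eta^2\Big)\le\frac{12}{2^n}\sum_S\PP(A_S)=12\sum_{k=0}^n2^{-n}\binom nk u_k .
\]
The last sum is an average of the $u_k$ in which the weight of each fixed $k$ tends to $0$. Its upper limit is thus at most $\limsup_ku_k$.
\end{proof}

\section{Asymptotic results}\label{sec:asymptotic}

\subsection{The $P$-Glivenko-Cantelli property}

For completeness we first record \cite[Theorem 26]{AA}, with essentially its original proof. The star denotes the least measurable majorant.

\begin{theorem}\label{thm:gc}
If $\F$ is $P$-Glivenko-Cantelli and has a measurable envelope $F\in L^2(P)$, then $\|\PP_n^I-P\|_{\F}^*\to0$ almost surely.
\end{theorem}

\begin{proof}
By \eqref{eq:cs}, $\|\PP_n^I-P\|_{\F}^*\le\|\PP_n-P\|_{\F}^*+\big((\PP_ng)^T\Sigma_n^{-1}\PP_ng\big)^{1/2}(\PP_nF^2)^{1/2}$. The last term tends to $0$ by the strong law of large numbers.
\end{proof}

\subsection{The $P$-Donsker property without an envelope}

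We come to the main result, which is \cite[Theorem 27]{AA} with the envelope assumption removed.

\begin{theorem}\label{thm:donsker}
For every $P$-Donsker class $\F$ we have $\alpha_n^I\Rightarrow G_I$ in $\ell^\infty(\F)$, where
\[
G_I(f)=G(f)-\cov_P(g,f)^T\Sigma^{-1}G(g),\qquad G(g)=(G(g_1),\dots,G(g_m))^T .
\]
Furthermore, each $f\in\F$ satisfies
\[
\Var G_I(f)=\Var_Pf-\cov_P(g,f)^T\Sigma^{-1}\cov_P(g,f)\le\Var G(f),
\]
and the inequality is strict unless $\cov_P(g,f)=0$.
\end{theorem}

\begin{remark}
The functions $g_j$ need only two moments, and no measurability condition is imposed on suprema over $\F$.
\end{remark}

\begin{proof}
We use the standard description of weak convergence \cite[Theorems 1.5.4 and 1.5.7, Addendum 1.5.8]{VW}.

\begin{lemma}\label{lem:criterion}
Let $(\F,\rho)$ be totally bounded. Let $Z_n$ be processes on $\F$ with bounded paths, and let $Z$ be a process with almost surely uniformly continuous paths. Then $Z_n\Rightarrow Z$ in $\ell^\infty(\F)$ if and only if the finite-dimensional laws of $Z_n$ converge to those of $Z$ and, for every $\varepsilon>0$,
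\begin{equation}\label{eq:equi}
\lim_{\delta\to0}\limsup_n\PP^*\Big(\sup_{\rho(f,f')<\delta}|Z_n(f)-Z_n(f')|>\varepsilon\Big)=0 .
\end{equation}
\end{lemma}

In particular $\alpha_n$ satisfies \eqref{eq:equi}. The lemma also applies to $\alpha_n^I$ and $G_I$. Indeed, $\alpha_n^I(f)=n^{-1/2}\sum_i(1+w_i)(f(X_i)-Pf)$ is bounded in $f$, and $G_I$ has uniformly continuous paths because $f\mapsto\cov_P(g,f)$ is $\rho$-Lipschitz.

\medskip
\textit{Finite-dimensional laws.} For each fixed $f$, the law of large numbers gives $\cov_n(g,f)^T\Sigma_n^{-1}\to\cov_P(g,f)^T\Sigma^{-1}$ almost surely. By \eqref{eq:formula}, the central limit theorem for $(f_1,\dots,f_k,g)$ and Slutsky's lemma, $(\alpha_n^I(f_l))_{l\le k}\Rightarrow(G_I(f_l))_{l\le k}$ for all $f_1,\dots,f_k\in\F$.

\medskip
\textit{Equicontinuity.} Let $\F_\delta=\{f-f':f,f'\in\F,\ \rho(f,f')<\delta\}$. Fix $\varepsilon,M>0$ and put $\eta=\varepsilon/(1+3M)$. If
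\[
T_n\le M,\qquad\|\alpha_n\|_{\F_\delta}\le\eta\qquad\text{and}\qquad\sup_{h\in\F_\delta}\Var_nh\le8\eta^2,
\]
then \eqref{eq:cs} gives $\|\alpha_n^I\|_{\F_\delta}\le\eta+3M\eta=\varepsilon$. Hence, by Proposition \ref{prop:key} with $\HH=\F_\delta$,
\[
\limsup_n\PP^*\big(\|\alpha_n^I\|_{\F_\delta}>\varepsilon\big)\le\sup_n\PP(T_n>M)+13\,\limsup_n\PP^*\big(\|\alpha_n\|_{\F_\delta}>\eta\big).
\]
Letting $\delta\to0$ and then $M\to\infty$ proves \eqref{eq:equi} for $\alpha_n^I$. Thus $\alpha_n^I\Rightarrow G_I$.

\medskip
\textit{Variance.} With $b=\Sigma^{-1}\cov_P(g,f)$ we have
\[
\Var G_I(f)=\Var_Pf-2b^T\cov_P(g,f)+b^T\Sigma b=\Var_Pf-b^T\Sigma b .
\]
This is the stated formula, and $b^T\Sigma b>0$ unless $b=0$.
\end{proof}

\section{Application to the two measure projections}\label{sec:projections}

In \cite{AA}, the measure $\PP_n^I$ is introduced as an approximation of the two Kullback-Leibler projections $\PP_n^{(1)}$ and $\PP_n^{(2)}$ of $\PP_n$. These are the measures $\sum_iq_i\delta_{X_i}$ which minimize $-\sum_i\log q_i$ and $\sum_iq_i\log q_i$ respectively, subject to $q_i>0$, $\sum_iq_i=1$ and $\sum_iq_ig(X_i)=0$. When there is no minimizer we put $\PP_n^{(j)}=\PP_n$.

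For a single function, the equivalence of such estimators with the regression estimator is classical \cite{DS}. Proposition \ref{prop:key} and the usual localization argument for convex criteria show that it is uniform on every Donsker class.

\begin{corollary}
Let $j\in\{1,2\}$. With probability tending to one, the minimizer defining $\PP_n^{(j)}$ exists and is unique. For every $P$-Donsker class $\F$, $\sqrt n\,\|\PP_n^{(j)}-\PP_n^I\|_{\F}\to0$ in outer probability, and so $\sqrt n(\PP_n^{(j)}-P)\Rightarrow G_I$ in $\ell^\infty(\F)$.
\end{corollary}

\begin{proof}
Let $\mu_n=\max_i|w_i|$. For every $\varepsilon>0$,
\[
\PP\Big(\max_{i\le n}\|g(X_i)\|>\varepsilon\sqrt n\Big)\le\varepsilon^{-2}P\big(\|g\|^21_{\|g\|>\varepsilon\sqrt n}\big)\to0 .
\]
Since $\sqrt n\,\Sigma_n^{-1}\PP_ng$ is tight, $\mu_n\to0$ in probability. Fix $0<r\le1/4$. With probability tending to one, $\Sigma_n$ is invertible, $\mu_n\le1/4$ and $9\mu_nT_n<r$. We work on this event.

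Let $V=\{v\in\R^n:\sum_iv_i=0,\ \sum_iv_ig(X_i)=0\}$. The vector $w$ is orthogonal to $V$, and $\PP_n^Ig=0$ by \eqref{eq:formula}. The admissible weights are thus the positive $q_i=(1+w_i+v_i)/n$ with $v\in V$. The problem is to minimize the strictly convex function $\Psi(v)=\sum_i\psi_j(w_i+v_i)$, where
\[
\psi_1(t)=t-\log(1+t),\qquad\psi_2(t)=(1+t)\log(1+t)-t .
\]
For $|t|\le1/2$ we have $|\psi_j'(t)-t|\le2t^2$ and $\psi_j''(t)\ge4/9$. If $v\in V$ has Euclidean norm $r$, then Taylor's formula and $\sum_iw_iv_i=0$ give
\[
\Psi(v)-\Psi(0)\ge\sum_{i=1}^n\big(\psi_j'(w_i)-w_i\big)v_i+\frac29r^2\ge-2\mu_nT_nr+\frac29r^2>0 .
\]
So the minimum of $\Psi$ on $\{v\in V:\|v\|\le r\}$ is attained at a point with $\|v\|<r$. By strict convexity this point is the unique global minimizer. As in \eqref{eq:cs}, it follows that
\[
\sqrt n\,\|\PP_n^{(j)}-\PP_n^I\|_{\F}\le r\sup_{f\in\F}\sqrt{\Var_nf}.
\]
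Since $\|\alpha_n\|_{\F}\Rightarrow\|G\|_{\F}$, Proposition \ref{prop:key} with $\HH=\F$ and $\eta\to\infty$ shows that the last supremum is asymptotically bounded in outer probability. As $r$ is arbitrarily small, the left-hand side tends to $0$ in outer probability. Theorem \ref{thm:donsker} and Slutsky's lemma complete the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AB} M. Albertus and P. Berthet. Auxiliary information: the raking-ratio empirical process. \emph{Electron. J. Stat.} 13 (2019). arXiv:1803.06907.

\bibitem{AA} S. Arradi-Alaoui. Optimal use of auxiliary information: information geometry and empirical process. arXiv:2107.00563, 2021.

\bibitem{DS} J.-C. Deville and C.-E. S\"arndal. Calibration estimators in survey sampling. \emph{J. Amer. Statist. Assoc.} 87 (1992), 376--382.

\bibitem{DGN} J. Duchi, P. Glynn and H. Namkoong. Statistics of robust optimization: a generalized empirical likelihood approach. \emph{Math. Oper. Res.} 46 (2021). arXiv:1610.03425.

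\bibitem{GZ} E. Gin\'e and J. Zinn. Some limit theorems for empirical processes. \emph{Ann. Probab.} 12 (1984), 929--989.

\bibitem{Hab} S. J. Haberman. Adjustment by minimum discriminant information. \emph{Ann. Statist.} 12 (1984), 971--988.

\bibitem{HW} Q. Han and J. A. Wellner. Complex sampling designs: uniform limit theorems and applications. \emph{Ann. Statist.} 49 (2021). arXiv:1905.12824.

\bibitem{Kahane} J.-P. Kahane. \emph{Some Random Series of Functions}, 2nd edition. Cambridge University Press, 1985.

\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{McC} P. J. McCarthy. Pseudo-replication: half samples. \emph{Rev. Int. Statist. Inst.} 37 (1969), 239--264.

\bibitem{PS} F. Portier and J. Segers. Monte Carlo integration with a growing number of control variates. \emph{J. Appl. Probab.} 56 (2019), 1168--1186.

\bibitem{QL} J. Qin and J. Lawless. Empirical likelihood and general estimating equations. \emph{Ann. Statist.} 22 (1994), 300--325.

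\bibitem{VW} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{VW00} A. W. van der Vaart and J. A. Wellner. Preservation theorems for Glivenko-Cantelli and uniform Glivenko-Cantelli classes. In \emph{High Dimensional Probability II}, Birkh\"auser, 2000, 115--133.

\bibitem{Zhang} B. Zhang. Estimating a distribution function in the presence of auxiliary information. \emph{Metrika} 46 (1997), 221--244.

\end{thebibliography}

\end{document}
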